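# Dense attainment of the efficient front by one small tilt in coercive convex multiobjective problems: Banach lattices without $c_0$ and L-embedded spaces

Claude

*Autonomous unpublished manuscript*

**MSC:** 90C29, 90C48, 49J27, 46B20, 46B42

**Keywords:** Multiobjective optimization; ε-quasi-solutions; Proper efficiency; Existence theorems; Variational principles; Banach lattices; Antiproximinal sets

**Abstract.** We consider coercive convex multiobjective problems with lower semicontinuous data on a Banach space, ordered by any nontrivial closed pointed convex cone of $\mathbb R^m$. Their ε-quasi-solutions approximate the whole efficient front, but efficient solutions need not exist. We prove that one arbitrarily small rank-one linear perturbation makes the proper efficient values dense in the front of the perturbed problem, provided that the space embeds in a Banach lattice without $c_0$, embeds in an L-embedded space, or has the convex point of continuity property. This covers $L^1$, spaces of measures and $BV$, where Stegall's principle fails. For Banach lattices and $m\ge2$, the absence of $c_0$ is also necessary, even if all small linear perturbations are allowed. In $L^1[0,1]$, density cannot be improved to attainment of the whole front. The main tool is a Brøndsted–Rockafellar theorem for countably many uniformly coercive convex functions at once. It also shows that the above spaces contain no nonempty bounded closed convex antiproximinal set under any equivalent norm.

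## 1. Introduction

We deal with the multiobjective problem

$$D-\operatorname{Min}\{f(x):x\in C\},\tag{$\mathcal P$}$$

in which $C$ is a nonempty closed convex subset of a real Banach space $X\ne\{0\}$, $f:C\to\mathbb R^m$, and $D\ne\{0\}$ is a closed pointed convex cone of $\mathbb R^m$, possibly with empty interior. A vector $q\in D\setminus\{0\}$ is fixed throughout. The following notion goes back to Loridan [1] in the Pareto case.

**Definition 1.1.** Let $\varepsilon>0$. A point $x_0\in C$ is an *ε-quasi-solution* of $(\mathcal P)$ if no $x\in C$ satisfies
$$f(x)+\varepsilon\|x-x_0\|q-f(x_0)\in-D\setminus\{0\}.$$

Gutiérrez, López and Novo [2] studied a more general concept for arbitrary order cones. They asked whether such points exist, whether they approximate the exact solutions as $\varepsilon\to0$, and which optimality conditions they satisfy.

In a nonreflexive space the second question meets a basic obstacle. Ekeland's principle [3] supplies quasi-solutions along the entire efficient front, but there may be no exact solution to approximate, even if $f$ is linear and $C$ is bounded. For one objective, the obstacle disappears after a small change of the data [4].

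**Theorem 1.1** (*Brøndsted–Rockafellar*). *Let $g:X\to\mathbb R\cup\{+\infty\}$ be proper, convex, lower semicontinuous and bounded below. For each $\varepsilon>0$ there is $p\in X^*$ with $\|p\|\le\varepsilon$ such that $g-p$ attains its minimum.*

The corresponding perturbation of $(\mathcal P)$ is the *tilt*
$$f_p(x)=f(x)-p(x)q.$$
If $\|p\|\le\varepsilon$, the efficient solutions for $f_p$ are ε-quasi-solutions for $f$. Multiplier rules for convex problems, such as those of [5], go the other way and attach a small functional to each quasi-solution. That functional depends on the point. Likewise, Theorem 1.1 applied to a scalarization yields one efficient solution, which a second application may destroy. Vector variational principles such as those of [6] also aim at one solution.

We ask whether a *single* small tilt can produce exact solutions all along the front. This would give a density theorem of Arrow–Barankin–Blackwell type [7] without any compactness.

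If $X$ has the Radon–Nikodým property, Stegall's principle [8] and Baire's theorem handle countably many scalarizations at once. That route is closed in other spaces, where the good tilts of a single convex problem can form a meager set (see [9]). In $L^1$ there is an existence theory based on convergence in measure [10], but it requires the feasible set to be closed in measure. Even the set of probability densities on $[0,1]$ fails this requirement.

Our main result is the following. The terminology and assumption (A), which expresses convexity, lower semicontinuity and coercivity, are given in Section 2.

**Theorem 1.2.** *Suppose that $X$ satisfies one of these conditions:*

1. *$X$ is a closed subspace of an order continuous Banach lattice and contains no copy of $c_0$;*
2. *$X$ is a closed subspace of an L-embedded space;*
3. *$X$ has the convex point of continuity property.*

*If $(\mathcal P)$ satisfies (A), then there are arbitrarily small $p\in X^*$ such that the proper efficient values of $f_p$ are dense in the efficient front of $f_p$.*

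*If instead $X$ contains a copy of $c_0$ and $m\ge2$, then there is a problem satisfying (A) for which this density fails after every sufficiently small linear perturbation.*

Thus, for $m\ge2$, a Banach lattice has the density property exactly when it does not contain $c_0$. We do not obtain a characterization among all Banach spaces.

The closest earlier work concerns common support functionals of two convex sets. Edelstein and Thompson [11] constructed a bounded closed convex body in $c_0$ that shares no nonzero support functional with the unit ball. Borwein, Jiménez-Sevilla and Moreno [12] proved that spaces with the convex point of continuity property have no such pair of unit balls. Our use of points of continuity is motivated by their theorem, and case 3 extends it to countable families with control of the functional. To our knowledge, cases 1 and 2 are new even for two sets in $L^1[0,1]$.

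The negative part uses the fact that norm-attaining functionals on $c_0$ are finitely supported. The same fact underlies [11] and the renormings in [13–15].

Section 2 fixes the notation and lists the results that we quote. Section 3 describes the limit behavior of quasi-solutions in an arbitrary Banach space. Section 4 contains the simultaneous variational principle. Theorem 1.2 is proved in Section 5. Section 6 gives optimality conditions with a common subgradient, shows their sharpness in $L^1$, and derives consequences for best approximation.

## 2. Notations and preliminaries

We write $\operatorname{cl}$ and $\operatorname{int}$ for closure and interior, $d(x,K)$ for the distance from $x$ to $K$, $B_X$ for the closed unit ball, $\iota_K$ for the indicator function and $\partial$ for the convex subdifferential. Let $D^+$ be the positive dual cone of $D$, and put
$$\Lambda=\{\lambda\in\mathbb R^m:\langle\lambda,q\rangle=1,\ \langle\lambda,d\rangle>0\ \ \forall d\in D\setminus\{0\}\}.$$
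As $D$ is closed and pointed, $\Lambda$ is a nonempty relatively open subset of the hyperplane $\langle\cdot,q\rangle=1$, and it generates a dense subcone of $D^+$. Hence $z\in-D$ whenever $\langle\lambda,z\rangle\le0$ for all $\lambda$ in a dense subset of $\Lambda$.

A point $x_0\in C$ is *efficient* if $f(x)-f(x_0)\notin-D\setminus\{0\}$ for all $x\in C$. Replacing $D\setminus\{0\}$ by $\operatorname{int}D$ defines *weak efficient* points. Following Henig [16], $x_0$ is *proper efficient* if it is efficient with respect to a pointed convex cone whose interior contains $D\setminus\{0\}$. The sets of efficient points, proper efficient points and ε-quasi-solutions are denoted by $\mathrm E(f)$, $\mathrm{PE}(f)$ and $\mathrm Q(f,\varepsilon)$.

The *upper image* and the *efficient front* are
$$U(f)=\operatorname{cl}(f(C)+D),\qquad F(f)=\{y\in U(f):(y-D)\cap U(f)=\{y\}\}.$$
We have $f(\mathrm{PE}(f))\subset F(f)$. Indeed, let $D'$ be a cone witnessing $x_0\in\mathrm{PE}(f)$. The open set $f(x_0)-\operatorname{int}D'$ misses $f(C)+D$, so it misses $U(f)$.

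Our assumption on the problem is the following.

**(A)** For each $\lambda\in\Lambda$, the function $\langle\lambda,f\rangle$ is convex and lower semicontinuous on $C$. Moreover, there are a nonempty finite set $\Sigma_0\subset\Lambda$, $\alpha>0$ and $\beta\in\mathbb R$ such that
$$\max_{\lambda\in\Sigma_0}\langle\lambda,f(x)\rangle\ge\alpha\|x\|-\beta\qquad\forall x\in C.$$

A proper lower semicontinuous convex function has a continuous affine minorant. So the growth condition holds automatically, for every $\alpha$, when $C$ is bounded. Under (A) the set $f(C)+D$ is convex, and $f_p$ satisfies (A) whenever $\|p\|<\alpha$.

We use three classes of spaces.

- A Banach lattice is *order continuous* if every net decreasing to $0$ converges in norm.
- $X$ is *L-embedded* if $X^{**}=X\oplus X_s$, with $\|z+s\|=\|z\|+\|s\|$ for $z\in X$ and $s\in X_s$. All $L^1$-spaces and all preduals of von Neumann algebras are L-embedded [17, Chapter IV].
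- $X$ has the *convex point of continuity property* if every nonempty bounded closed convex set $K\subset X$ has a point at which the identity of $K$ is weak-to-norm continuous.

The spaces $W^{1,1}(\Omega)$ and $BV(\Omega)$ are isomorphic to closed subspaces of $L^1$-spaces.

The following classical results will be needed.

**(F1)** [3] Let $g$ be proper, lower semicontinuous and bounded below on a closed subset of $X$, and let $\varepsilon,\eta>0$. Then there is $x_0$ with $g(x_0)\le\inf g+\eta$ and $g(x_0)\le g(x)+\varepsilon\|x-x_0\|$ for all $x$.

**(F2)** (Bessaga–Pełczyński; [18, vol. I, Section 2.e].) If $\inf_k\|d_k\|>0$ and the sums $\sum_{k\le n}\pm d_k$ are bounded uniformly in $n$ and in the signs, then the closed span of $(d_k)$ contains a copy of $c_0$.

**(F3)** [18, vol. II, Sections 1.a–1.c] A Banach lattice without copies of $c_0$ is order continuous. In an order continuous Banach lattice, the band generated by a nonzero positive element is the range of a band projection. It can be identified, as a vector lattice, with an ideal of $L^1(\mu)$ for a probability measure $\mu$, with continuous inclusion.

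**(F4)** (Komlós [19].) A bounded sequence in $L^1(\mu)$ has a subsequence whose arithmetic means converge almost everywhere to an integrable function.

## 3. Limit behavior of ε-quasi-solutions

In this section $X$ is arbitrary and (A) is assumed.

**Lemma 3.1.** *$U(f)=F(f)+D$. In particular, $F(f)\neq\emptyset$.*

**Proof.** The inclusion $\supset$ is clear. Fix $y\in U(f)$ and $\lambda_0\in\Sigma_0$, and let $M=(y-D)\cap U(f)$. Write $z\in M$ as $z=\lim(f(x_k)+d_k)$ with $x_k\in C$ and $d_k\in D$. For large $k$,
$$\alpha\|x_k\|-\beta\le\max_{\lambda\in\Sigma_0}\langle\lambda,y\rangle+1.$$
This bound does not depend on $z$, and $\langle\lambda_0,f\rangle$ is bounded below on bounded subsets of $C$. Therefore $\lambda_0$ is bounded below on $M$.

Since $y-M\subset D$ and $\lambda_0$ is strictly positive on $D\setminus\{0\}$, the closed set $M$ is bounded. Any minimizer of $\lambda_0$ on $M$ belongs to $F(f)\cap(y-D)$. □

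Fix finite sets $\Sigma_0\subset\Sigma_1\subset\Sigma_2\subset\cdots\subset\Lambda$ whose union is dense in $\Lambda$. For $n\ge1$ and $w\in\mathbb Q^m$ define
$$g_{n,w}(x)=\max_{\lambda\in\Sigma_n}\langle\lambda,f(x)-w\rangle\quad(x\in C),\tag{1}$$
and set $g_{n,w}=+\infty$ outside $C$. This is a countable family of proper lower semicontinuous convex functions. Each is bounded below by $\alpha\|\cdot\|$ minus a constant.

**Lemma 3.2.**

(a) *Every minimizer of $g_{n,w}$ belongs to $\mathrm{PE}(f)$.*

(b) *If $x_0\in C$ and $g_{n,w}(x_0)\le g_{n,w}(x)+\varepsilon\|x-x_0\|$ for all $x$, then $x_0\in\mathrm Q(f,\varepsilon)$.*

(c) *For each $y\in F(f)$ there are $w_n\in\mathbb Q^m$ such that $f(x_n)\to y$ whenever $g_{n,w_n}(x_n)\le\inf g_{n,w_n}+1/n$ for all $n$.*

**Proof.** (a) A minimizer is efficient with respect to the cone $\{z:\langle\lambda,z\rangle>0\ \forall\lambda\in\Sigma_n\}\cup\{0\}$.

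(b) A point $x$ as in Definition 1.1 would satisfy $g_{n,w}(x)+\varepsilon\|x-x_0\|<g_{n,w}(x_0)$.

(c) Choose $w_n$ with $|\langle\lambda,w_n-y\rangle|\le1/n$ for $\lambda\in\Sigma_n$. As $y\in U(f)$, we have $\inf g_{n,w_n}\le1/n$. Hence $z_n=f(x_n)-y$ satisfies
$$\langle\lambda,z_n\rangle\le3/n\qquad\forall\lambda\in\Sigma_n.$$
Put $z_n'=z_n/\max\{1,\|z_n\|\}$. By convexity, $y+z_n'\in U(f)$. Every cluster point $z$ of $(z_n')$ therefore satisfies $z\in-D$ and $y+z\in U(f)$, so $z=0$. Thus $z_n'\to0$, and consequently $z_n\to0$. □

**Proposition 3.1.** *For every $\varepsilon>0$,*
$$F(f)\subset\operatorname{cl}f(\mathrm Q(f,\varepsilon)),\qquad\operatorname{cl}\big(f(\mathrm Q(f,\varepsilon))+D\big)=U(f).$$
*Hence $U(f)$ is the Painlevé–Kuratowski limit of $f(\mathrm Q(f,\varepsilon))+D$ as $\varepsilon\downarrow0$.*

**Proof.** Apply (F1) to the functions $g_{n,w_n}$ with $\eta=1/n$, and use parts (b) and (c) of Lemma 3.2. This gives the inclusion. The equality follows from Lemma 3.1. □

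To generate this limit by exact solutions, we need one tilt that makes all the functions (1) attain their minima.

## 4. A simultaneous variational principle

We first isolate the geometric property on which the principle rests.

**Definition 4.1.** Let $K\subset X$ be nonempty, bounded, closed and convex. A point $x\in K$ is *rigid* if $\bigcap_n\operatorname{cl}A_n\ne\emptyset$ for every decreasing sequence of nonempty bounded convex sets $A_n\subset X$ such that
$$\lim_{n\to\infty}\ \sup_{a,b\in A_n}\ \min\{d(x+a-b,K),\,d(x-a+b,K)\}=0.\tag{2}$$
The space $X$ has *property* (R) if every such $K$ has a rigid point.

Property (R) is invariant under isomorphisms and passes to closed subspaces.

**Theorem 4.1.** *Let $X$ have property (R). Let $g_i:X\to\mathbb R\cup\{+\infty\}$, $i\in\mathbb N$, be proper, convex and lower semicontinuous, with $g_i\ge\alpha\|\cdot\|-\beta_i$ for some $\alpha>0$ and $\beta_i\in\mathbb R$. For every $\varepsilon\in(0,\alpha]$ there is $p\in X^*$ with $\|p\|\le\varepsilon$ such that every function $g_i-p$ attains its minimum.*

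**Proof.** *Step 1: choice of $p$.* After adding constants we may assume that $g_i\ge\alpha\|\cdot\|$. Pick $z_i\in\operatorname{dom}g_i$ and $c_i>0$ with $\sum_ic_ig_i(z_i)<\infty$. Let $\mathcal Z$ be the nonempty convex set of sequences $\xi=(x_i)$ in $X$ for which
$$G(\xi):=\sum_ic_ig_i(x_i)<\infty.$$
For $\xi\in\mathcal Z$, the series $S(\xi)=\sum_ic_ix_i$ converges absolutely and $G(\xi)\ge\varepsilon\|S(\xi)\|$. Define
$$H(x)=\inf_{\xi\in\mathcal Z}\{G(\xi)+\varepsilon\|x-S(\xi)\|\}.$$
This function is finite, convex and ε-Lipschitz, and $H\ge\varepsilon\|\cdot\|$. So
$$K=\{x:H(x)\le H(0)+1\}$$
is nonempty, bounded, closed and convex. Let $\bar x$ be a rigid point of $K$ and take $p\in\partial H(\bar x)$. Then $\|p\|\le\varepsilon$.

*Step 2: an exchange inequality.* Fix $j\in\mathbb N$. For $\eta\in(0,1]$, let $B(\eta)$ be the set of $j$th coordinates of those $\xi\in\mathcal Z$ that satisfy
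$$G(\xi)+\varepsilon\|\bar x-S(\xi)\|\le H(\bar x)+\eta.$$
The sets $B(\eta)$ are nonempty and convex, and they decrease as $\eta\downarrow0$. They are bounded because $c_j\alpha\|a\|\le H(\bar x)+1$ for $a\in B(\eta)$.

Let $a\in B(\eta)$ be the $j$th coordinate of such a $\xi$, and let $b\in\operatorname{dom}g_j$. Replacing $a$ by $b$ in $\xi$ adds $c_j(b-a)$ to $S(\xi)$. Therefore
$$H(\bar x+c_j(b-a))\le H(\bar x)+\eta+c_j\big(g_j(b)-g_j(a)\big).\tag{3}$$
The left side is at least $H(\bar x)+c_jp(b-a)$. Since $b$ is arbitrary,
$$(g_j-p)(a)\le\inf(g_j-p)+\eta/c_j\qquad\forall a\in B(\eta).\tag{4}$$

*Step 3: use of rigidity.* Let $a,b\in B(\eta)$, labeled so that $g_j(b)\le g_j(a)$, and put $y=\bar x+c_j(b-a)$. By (3),
$$H(y)\le H(0)+1+\eta.$$
Convexity of $H$ gives $y/(1+\eta)\in K$, and so
$$d(y,K)\le\eta\|y\|\le\eta\,(H(0)+2)/\varepsilon.$$
Thus the sets $A_n=c_jB(1/n)$ satisfy (2) at $\bar x$. By rigidity there is a point $a_j\in\bigcap_n\operatorname{cl}B(1/n)$. By (4) and lower semicontinuity, $a_j$ minimizes $g_j-p$. The functional $p$ does not depend on $j$. □

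We now establish property (R) for the spaces of Theorem 1.2. If $X$ is a closed subspace of an order continuous Banach lattice $E$, let $\tau_E$ be the topology on $X$ given by the translation invariant pseudometrics
$$(x,y)\mapsto\big\|\,|x-y|\wedge e\,\big\|,\qquad e\in E_+.$$
It is weaker than the norm topology. For $E=L^1[0,1]$ it is the topology of convergence in measure.

**Lemma 4.1.** *Let $\tau$ be the weak topology of $X$, or the topology $\tau_E$ just described. Let $K\subset X$ be bounded, closed and convex. If the identity of $K$ is $\tau$-to-norm continuous at $x\in K$, then $x$ is rigid.*

**Proof.** Let $(A_n)$ be as in Definition 4.1, and let $\mathcal U$ be a free ultrafilter on $\mathbb N$. We first find points $a_n\in A_n$ that are $\tau$-Cauchy along $\mathcal U$. For the weak topology any choice works, because the sequence is bounded.

For $\tau_E$, take $b_n\in A_n$. We may assume that they are not all zero. Let $E_0$ be the band generated by $\sum_n2^{-n}|b_n|$, let $P$ be its band projection, and represent $E_0$ in $L^1(\mu)$ by (F3). By (F4), there is a subsequence $(b_{k_i})$ whose means converge almost everywhere. Then
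$$a_n=\frac1n\sum_{i=n+1}^{2n}b_{k_i}\in A_n$$
also converges almost everywhere. For $e\in E_+$ and $j,k\ge n$,
$$|a_j-a_k|\wedge e=|a_j-a_k|\wedge Pe\le r_n:=\sup_{j',k'\ge n}\big(|a_{j'}-a_{k'}|\wedge Pe\big).$$
The elements $r_n\in E_0$ decrease to $0$, so $\|r_n\|\to0$. Hence $(a_n)$ is $\tau_E$-Cauchy.

Now fix $\delta>0$. Choose a symmetric $\tau$-neighborhood $V$ of $0$ such that
$$K\cap(x+V+V)\subset x+\delta B_X,$$
and then $\eta\in(0,\delta)$ with $\eta B_X\subset V$. By the Cauchy property and (2), there is $I\in\mathcal U$ with the following property: for $j,k\in I$, the vector $h=a_j-a_k$ lies in $V$, and one of the points $x\pm h$ is within $\eta$ of some $y\in K$. Then $y\in x+V+V$, whence $\|h\|\le2\delta$.

So $(a_n)$ is norm Cauchy along $\mathcal U$. Its limit belongs to every $\operatorname{cl}A_n$. □

**Theorem 4.2.** *Each of conditions 1, 2 and 3 of Theorem 1.2 implies property (R).*

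**Proof.** Let $K$ be nonempty, bounded, closed and convex. Under condition 3 the claim is immediate from Lemma 4.1.

*Condition 1.* We claim that, for every $\delta>0$, each nonempty bounded set $M\subset X$ has a nonempty relatively $\tau_E$-open subset of diameter at most $2\delta$. Suppose not. Then we can choose $x_1,x_2,\ldots\in M$ inductively so that $d_k=x_{k+1}-x_k$ satisfies
$$\|d_k\|>\delta,\qquad\big\|\,|d_k|\wedge|x_k-x_1|\,\big\|<2^{-k}.$$
Apply the lattice inequality $|u|+|v|\le|u+v|+2(|u|\wedge|v|)$ with $u=x_k-x_1$ and $v=d_k$, and sum over $k$. This gives
$$\sum_{k\le n}|d_k|\le|x_{n+1}-x_1|+2\sum_{k\le n}|d_k|\wedge|x_k-x_1|.$$
Consequently $\|\sum_{k\le n}\pm d_k\|\le\operatorname{diam}M+2$ for all $n$ and all signs. By (F2), $X$ contains $c_0$, a contradiction.

By the claim and the regularity of $\tau_E$, there are $\tau_E$-open sets $O_n$ with
$$K\cap O_n\ne\emptyset,\qquad\operatorname{diam}(K\cap O_n)\le1/n,\qquad\overline{O_{n+1}}^{\,\tau_E}\subset O_n.$$
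The sets $K\cap\overline{O_{n+1}}^{\,\tau_E}$ are nonempty, norm closed and decreasing, and their diameters tend to $0$. Their common point lies in every $O_n$, so it is a point of $\tau_E$-to-norm continuity of $K$. It is rigid by Lemma 4.1.

*Condition 2.* Since (R) passes to closed subspaces, we may assume that $X$ is L-embedded. By (F1) applied to $-\|\cdot\|$ on $K$, there is $x\in K$ such that
$$\|y\|\le\|x\|+\tfrac12\|y-x\|\qquad\forall y\in K.\tag{5}$$
We show that $x$ is rigid. Let $(A_n)$ be as in Definition 4.1, and take $u\in X^{**}$ in the weak\* closure of every $A_n$. Write $u=z+s$ with $z\in X$ and $s\in X_s$, and put $\sigma=\|s\|$. Fix $\eta>0$, and choose $n$ so that the supremum in (2) is less than $\eta$.

Every convex weak\* open neighborhood $W$ of $u$ contains a point $a\in A_n$ with $\|a-z\|<\sigma+\eta$. Otherwise some $v\in X^*$ of norm one would satisfy $v(a-z)\ge\sigma+\eta$ on the convex set $A_n\cap W$. As $u$ lies in the weak\* closure of that set, this contradicts $\|u-z\|=\sigma$.

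We have $\|x\pm(u-z)\|=\|x\|+\sigma$, and the norm is weak\* lower semicontinuous. So we can choose $a\in A_n$ such that, for both signs,
$$\|a-z\|<\sigma+\eta,\qquad\|x\pm(a-z)\|>\|x\|+\sigma-\eta.$$
It follows that
$$\|x\pm(a-u)\|=\|x\pm(a-z)\|+\sigma>\|x\|+2\sigma-\eta.$$
In the same way we can now choose $b\in A_n$ such that, for both signs,
$$\|b-z\|<\sigma+\eta,\qquad\|x\pm(a-b)\|>\|x\|+2\sigma-\eta.$$
Some $y\in K$ is within $\eta$ of one of the points $x\pm(a-b)$. It satisfies
$$\|y\|>\|x\|+2\sigma-2\eta,\qquad\|y-x\|<2\sigma+3\eta.$$
By (5), $\sigma<7\eta/2$. Since $\eta$ is arbitrary, $u=z\in X$. Thus $z$ lies in the weak closure of each convex set $A_n$, which equals its norm closure. □

## 5. Existence results

**Theorem 5.1.** *Let $X$ have property (R), let $(\mathcal P)$ satisfy (A), and let $0<\varepsilon<\alpha$. There is $p\in X^*$ with $\|p\|\le\varepsilon$ for which the following statements hold.*

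(a) *$f_p(\mathrm{PE}(f_p))$ is a dense subset of the nonempty set $F(f_p)$.*

(b) *In the Painlevé–Kuratowski sense,*
$$\lim_{\delta\downarrow0}\big(f_p(\mathrm Q(f_p,\delta))+D\big)=\operatorname{cl}\big(f_p(\mathrm{PE}(f_p))+D\big).$$

(c) *If $\operatorname{int}D\ne\emptyset$ and $x\in C$ is not weak efficient for $f_p$, then $f_p(x')\in f_p(x)-\operatorname{int}D$ for some $x'\in\mathrm{PE}(f_p)$.*

(d) *$\mathrm E(f_p)\subset\mathrm Q(f,\varepsilon)$.*

**Proof.** Apply Theorem 4.1 to the family (1). Since $\langle\lambda,q\rangle=1$ on $\Lambda$, the functions $g_{n,w}-p$ are exactly the functions (1) associated with $f_p$. They all attain their minima, and $f_p$ satisfies (A). So (a) follows from Lemma 3.1 and parts (a) and (c) of Lemma 3.2, applied to $f_p$.

By (a), Lemma 3.1 and Proposition 3.1, both sides of (b) equal $U(f_p)$.

In (c), the open set $f_p(x)-\operatorname{int}D$ meets $U(f_p)$. By Lemma 3.1 it meets $F(f_p)$, and (a) applies.

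For (d), suppose that $f(x)+\varepsilon\|x-x_0\|q-f(x_0)=-d$ with $x,x_0\in C$ and $d\in D\setminus\{0\}$. Then
$$f_p(x)-f_p(x_0)=-d-\big(\varepsilon\|x-x_0\|+p(x-x_0)\big)q\in-D\setminus\{0\},$$
so $x_0\notin\mathrm E(f_p)$. □

The negative results use the following family of problems. Let $k=m-1\ge1$ and $\lambda_0\in\Lambda$. Complete $q$ to a basis of $\mathbb R^m$ with vectors from $\ker\lambda_0$. In these coordinates $q=(1,0)\in\mathbb R\times\mathbb R^k$, and the weights with $\langle\lambda,q\rangle=1$ are $\lambda_t=(1,t)$, $t\in\mathbb R^k$. We write $|\cdot|$ for the Euclidean norm of $\mathbb R^k$.

Let $C_0$ be a nonempty bounded closed convex subset of a Banach space $Z$, and let $v\in Z^*$ satisfy $|v(z)|\le1$ on $C_0$. Define
$$C=C_0\times\mathbb R^k,\qquad f(z,s)=\left(\frac{|s|^2}{4(2+v(z))},\ s\right).\tag{6}$$
The first component is convex and continuous on $C$, and it is at least $|s|^2/12$. So (A) holds with $\Sigma_0=\{\lambda_0\}$.

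**Lemma 5.1.** *For every linear operator $T:Z\times\mathbb R^k\to\mathbb R^m$ of sufficiently small norm, there are an affine bijection $\ell$ of $\mathbb R^k$ and an affine map $a:\mathbb R^k\to Z^*$ with the following properties.*

(a) *$\langle\lambda_t,f+T\rangle$ attains its infimum on $C$ if and only if $a(t)+|\ell(t)|^2v$ attains its supremum on $C_0$.*

(b) *This infimum is a finite strictly concave function of $t$. If $\lambda_t\in\Lambda$, it equals $\langle\lambda_t,y\rangle$ for some $y\in F(f+T)$.*

(c) *If $\lambda\ne0$ and $\langle\lambda,q\rangle=0$, then $\langle\lambda,f+T\rangle$ is unbounded below on $C$.*

**Proof.** Define $\ell$ and $a$ by
$$\langle\lambda_t,(f+T)(z,s)\rangle=\frac{|s|^2}{4(2+v(z))}+\langle\ell(t),s\rangle-a(t)(z).$$
For small $T$, the linear part $L$ of $\ell$ is close to the identity and hence invertible. If $\lambda=(0,t)$ with $t\ne0$, then $\langle\lambda,f+T\rangle$ is linear in $s$ with coefficient $Lt\ne0$. This proves (c).

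Minimizing first in $s$ gives
$$\inf_C\langle\lambda_t,f+T\rangle=-|\ell(t)|^2-\sup_{z\in C_0}\big\{(1+v(z))|\ell(t)|^2+a(t)(z)\big\},$$
and (a) follows. The supremum is a finite convex function of $t$, because $1+v\ge0$ on $C_0$. This gives strict concavity.

Finally, minimizing sequences are bounded, and so are their images under $f+T$. If $\lambda_t\in\Lambda$, a cluster point $y$ of these images minimizes $\lambda_t$ on $U(f+T)$. Therefore $y\in F(f+T)$. □

**Theorem 5.2.** *Suppose that $X$ contains a copy of $c_0$ and $m\ge2$. There is a problem satisfying (A) such that*
$$F(f+T)\not\subset\operatorname{cl}\big((f+T)(\mathrm E(f+T))\big)$$
*for every linear operator $T:X\to\mathbb R^m$ of sufficiently small norm.*

**Proof.** Identify a closed subspace of $X$ with $c_0\times\mathbb R^k$. Consider (6) with $C_0=B_{c_0}$ and $v=(2^{-n})_{n\ge1}\in\ell^1$, and let $T$ be small enough for Lemma 5.1.

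A functional attains its supremum on $B_{c_0}$ only if it is finitely supported. Choose a linear form $\chi$ on $\ell^1$, not required to be continuous, that vanishes on finitely supported sequences and satisfies $\chi(v)=1$. By Lemma 5.1(a), if $\langle\lambda_t,f+T\rangle$ attains its infimum, then $t$ lies in
$$N=\{t\in\mathbb R^k:|\ell(t)|^2+\chi(a(t))=0\}.$$
This is the zero set of a polynomial of degree two, so it is closed and nowhere dense. Take $t_0\notin N$ with $\lambda_{t_0}\in\Lambda$. By Lemma 5.1(b), some $y\in F(f+T)$ minimizes $\lambda_{t_0}$ on $U(f+T)$.

Suppose that $y_n=(f+T)(x_n)\to y$ with every $x_n$ efficient. Then $y_n$ is a boundary point of the convex set $(f+T)(C)+D$. Hence some unit vector $\mu_n\in D^+$ attains its minimum over $U(f+T)$ at $y_n$. After passing to a subsequence, $\mu_n\to\mu\neq0$, and $\mu$ attains its minimum over $U(f+T)$ at $y$.

By Lemma 5.1(c), $\mu$ and all $\mu_n$ are positive at $q$. After rescaling, they become $\lambda_{t^*}$ and $\lambda_{t_n}$, with $t_n\to t^*$. Each $t_n$ lies in $N$, so $t^*\in N$ and $t^*\ne t_0$.

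The point $y$ minimizes both $\lambda_{t_0}$ and $\lambda_{t^*}$ on $U(f+T)$, so it minimizes every convex combination of them. Thus
$$\inf_C\langle\lambda_t,f+T\rangle=\langle\lambda_t,y\rangle\qquad\forall t\in[t_0,t^*].$$
The right side is affine in $t$, which contradicts strict concavity. □

Theorems 4.2, 5.1 and 5.2 prove Theorem 1.2. Together with (F3), they also give the following characterization.

**Corollary 5.1.** *Let $X$ be a Banach lattice, or a closed subspace of an order continuous Banach lattice. Fix $m\ge2$, $D$ and $q$. The following statements are equivalent.*

(a) *$X$ contains no copy of $c_0$.*

(b) *For every problem satisfying (A), there are arbitrarily small $p\in X^*$ such that $f_p(\mathrm{PE}(f_p))$ is dense in $F(f_p)$.*

(c) *For every problem satisfying (A), there are linear operators $T:X\to\mathbb R^m$ of arbitrarily small norm such that $F(f+T)\subset\operatorname{cl}\big((f+T)(\mathrm E(f+T))\big)$.*

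## 6. Optimality conditions with a common subgradient

Under property (R), countably many multiplier rules can be satisfied with the same residual.

**Theorem 6.1.** *Let $X$ have property (R), and let $(\mathcal P)$ satisfy (A) with $C$ bounded. For every countable set $\Lambda_0\subset\Lambda$ and every $\varepsilon>0$, there are $p\in X^*$ with $\|p\|\le\varepsilon$ and points $x_\lambda\in\mathrm Q(f,\varepsilon)$ such that*
$$p\in\partial\big(\langle\lambda,f\rangle+\iota_C\big)(x_\lambda)\qquad\forall\lambda\in\Lambda_0.$$

**Proof.** Since $C$ is bounded, Theorem 4.1 applies to the functions $\langle\lambda,f\rangle+\iota_C$, $\lambda\in\Lambda_0$, with $\alpha=\varepsilon$. A minimizer $x_\lambda$ of $\langle\lambda,f_p\rangle$ on $C$ satisfies the inclusion and is efficient for $f_p$. The proof of Theorem 5.1(d) shows that $x_\lambda\in\mathrm Q(f,\varepsilon)$. □

The next example shows that countability cannot be dropped from Theorem 6.1, and that density cannot be replaced by equality in Theorem 5.1(a).

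**Example 6.1.** In (6), take $m=2$ and $Z=L^1[0,1]$. Let $C_0$ be the set of probability densities, and let $v\in L^\infty[0,1]$ be the function $v(\omega)=\omega$. The space $Z\times\mathbb R$ is isomorphic to $L^1[0,1]$. Let $T$ be any operator small enough for Lemma 5.1.

If $\langle\lambda_t,f+T\rangle$ attains its infimum, then $a(t)+\ell(t)^2v$ equals its essential supremum on a set $\Omega_t$ of positive measure. The second divided difference of $t\mapsto a(t)+\ell(t)^2v$ at three distinct points is a nonzero multiple of $v$. Since $v$ is not constant on any set of positive measure, any three of the sets $\Omega_t$ have null intersection.

The measures of finitely many $\Omega_t$ therefore add up to at most $2$. Hence at most countably many of the weighted problems have a solution. By Lemma 5.1(b), the front $F(f+T)$ contains points outside $(f+T)(C)$.

We finish with the consequences for convex sets. A set is *antiproximinal* if no point outside it has a nearest point in it.

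**Corollary 6.1.** *Let $X$ have property (R), for instance $X=L^1[0,1]$, and give $X$ any equivalent norm.*

(a) *For every countable family of nonempty bounded closed convex sets, the functionals that attain their supremum on all of them are dense in $X^*$.*

(b) *No nonempty bounded closed convex subset of $X$ is antiproximinal.*

(c) *Every element of $X^*$ is a difference of two norm-attaining functionals.*

**Proof.** (a) Given the sets $K_i$ and $p_0\in X^*$, apply Theorem 4.1 to the functions $\iota_{K_i}-p_0$.

(b) By (a), some $v\in X^*$ of norm one attains its supremum on the given set $K$ at a point $a$, and on $B_X$ at a point $b$. For $a'\in K$,
$$\|a+b-a'\|\ge v(a+b-a')\ge1=\|b\|.$$
So $a+b\notin K$, and $a$ is a nearest point of $K$ to $a+b$.

(c) Given $v\in X^*$, apply Theorem 4.1 to $\iota_{B_X}$ and $\iota_{B_X}-v$. Then both $p$ and $p+v$ attain their norms. □

## References

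[1] P. Loridan, ε-solutions in vector minimization problems, J. Optim. Theory Appl. 43 (1984) 265–276.

[2] C. Gutiérrez, R. López, V. Novo, Generalized ε-quasi-solutions in multiobjective optimization problems: Existence results and optimality conditions, Nonlinear Anal. 72 (2010) 4331–4346.

[3] I. Ekeland, On the variational principle, J. Math. Anal. Appl. 47 (1974) 324–353.

[4] A. Brøndsted, R.T. Rockafellar, On the subdifferentiability of convex functions, Proc. Amer. Math. Soc. 16 (1965) 605–611.

[5] J. Dutta, V. Vetrivel, On approximate minima in vector optimization, Numer. Funct. Anal. Optim. 22 (2001) 845–859.

[6] C. Finet, L. Quarta, C. Troestler, Vector-valued variational principles, Nonlinear Anal. 52 (2003) 197–218.

[7] K.J. Arrow, E.W. Barankin, D. Blackwell, Admissible points of convex sets, in: Contributions to the Theory of Games, vol. II, Princeton University Press, 1953, pp. 87–91.

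[8] C. Stegall, Optimization of functions on certain subsets of Banach spaces, Math. Ann. 236 (1978) 171–176.

[9] R.D. Bourgin, Geometric Aspects of Convex Sets with the Radon–Nikodým Property, Lecture Notes in Math. 993, Springer, 1983.

[10] A.V. Bukhvalov, G.Ya. Lozanovskii, On sets closed in measure in spaces of measurable functions, Trans. Moscow Math. Soc. 34 (1978) 127–148.

[11] M. Edelstein, A.C. Thompson, Some results on nearest points and support properties of convex sets in $c_0$, Pacific J. Math. 40 (1972) 553–560.

[12] J.M. Borwein, M. Jiménez-Sevilla, J.P. Moreno, Antiproximinal norms in Banach spaces, J. Approx. Theory 114 (2002) 57–69.

[13] C.J. Read, Banach spaces with no proximinal subspaces of codimension 2, Israel J. Math. 223 (2018) 493–504.

[14] V. Kadets, G. López, M. Martín, D. Werner, Equivalent norms with an extremely nonlineable set of norm attaining functionals, J. Inst. Math. Jussieu 19 (2020) 259–279.

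[15] M. Martín, A Banach space whose set of norm-attaining functionals is algebraically trivial, J. Funct. Anal. 288 (2025).

[16] M.I. Henig, Proper efficiency with respect to cones, J. Optim. Theory Appl. 36 (1982) 387–407.

[17] P. Harmand, D. Werner, W. Werner, M-Ideals in Banach Spaces and Banach Algebras, Lecture Notes in Math. 1547, Springer, 1993.

[18] J. Lindenstrauss, L. Tzafriri, Classical Banach Spaces, vols. I and II, Springer, 1977 and 1979.

[19] J. Komlós, A generalization of a problem of Steinhaus, Acta Math. Acad. Sci. Hungar. 18 (1967) 217–229.
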